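\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\sn}{\mathsf n}
\newcommand{\sd}{\mathsf d}
\newcommand{\bS}{\mathbf S}
\newcommand{\im}{\mathrm i}
\newcommand{\dC}{d_{\mathrm{cvx}}}
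\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\setlist[enumerate]{wide,labelindent=0pt,label=\textbf{(\alph*)},topsep=2pt,itemsep=1pt}

\title{Second-Order Inference of Online Newton Methods with\\ Accelerated Sketching, without Cram\'er's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence interval computed from a data stream is useful only if its coverage is close to the nominal level at the current sample size. For online Newton methods with Nesterov's accelerated sketching, Wang, Du and Na (2026) proved that the last iterate is asymptotically normal, but gave no bound on the error of this approximation. In this paper, we strengthen their theorem to an \emph{Edgeworth expansion}, uniform over convex sets. For a smooth problem with stepsizes $\varphi_t=C_\varphi/(t+1)^\varphi$, the remainder is $O(\varphi_t^{\rho-\epsilon})$ for every $\epsilon>0$. Here $\rho=\min\{1,q/2-1\}$ if $\varphi<1$ and the noise has $q>2$ moments, and $\rho=\min\{1,C_\varphi\lambda-1/2\}$ if $\varphi=1$ and the noise has all moments, where $\lambda$ is the smallest eigenvalue of the mean solver operator. Both exponents are optimal. No Cram\'er or non-lattice condition is needed, so the data and the sketches may both be discrete. The expansion identifies the exact rate of convergence in the original limit theorem. We also construct a tuning-free online covariance estimator. Under stronger moment and gain conditions, its two-sided intervals have coverage error $O(\varphi_t^{1-\epsilon})$, which is nearly $1/t$ when $\varphi=1$.
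\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns confidence statements for the solution $x^\star$ of
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\E[F(x;\xi)],
\end{equation}
when independent copies $\xi_0,\xi_1,\dots$ of $\xi$ arrive one at a time. For stochastic gradient descent, such statements rest on the limit theorem of \citet{PJ92} and on online covariance estimators \citep{Chen20}. Online Newton methods reduce the sensitivity to ill-conditioning by preconditioning each gradient with a Hessian estimate \citep{LP23}. The price is a linear system at every step.

\citet{NM25} replaced the exact solve by a fixed number of sketch-and-project steps \citep{GR15}, and \citet{KAN25} supplied a covariance estimator. \citet{WDN26} then treated the Nesterov-accelerated solver of \citet{GHRS18} and \citet{DLNR25}. Their main result, Theorem 4.3, says that for $\varphi_t=C_\varphi/(t+1)^\varphi$ with $\varphi\in(1/2,1]$,
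\begin{equation}\label{eq:clt}
W_t\coloneqq (x_t-x^\star)/\sqrt{\varphi_t}\ \xrightarrow{d}\ \cN(0,\Sigma^\star),
\end{equation}
where $\Sigma^\star$ solves a Lyapunov equation determined by the solver. Two later papers extend this. \citet{DRDN26} prove a functional limit theorem for the averaged iterate and use it for random scaling. \citet{WYN26} show that gradient averaging gives the averaged iterate the optimal covariance, and they remove the bounds on sample Hessians by clipping the Hessian average.

These results identify limit laws. They do not say how far the law of $W_t$ is from its limit, or how far an interval is from its nominal level. We therefore ask:

\smallskip
\emph{How accurate is inference from a sketched Newton iterate, and can it be made second-order accurate?}
\smallskip

We answer both parts, without changing the iteration. Let $\dC$ denote the largest discrepancy between two measures over convex sets. Theorem \ref{thm:main} gives
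\begin{equation}\label{eq:intro}
\dC(W_t,\Psi_t)=O(\varphi_t^{\rho-\epsilon})\qquad\text{for every }\epsilon>0,
\end{equation}
where $\Psi_t$ is a Gaussian law with explicit bias and skewness corrections. For smooth problems, $\rho=\min\{1,q/2-1\}$ if $\varphi\in(0,1)$ and the noise has $q$ moments. If $\varphi=1$, then $\rho=\min\{1,C_\varphi\lambda-1/2\}$. Thus $\rho$ is positive exactly when $q>2$ and $C_\varphi\lambda>1/2$, which are the conditions imposed for \eqref{eq:clt}. Proposition \ref{prop:sharp} shows that these exponents cannot be increased. There are two consequences.
\begin{enumerate}
\item For $\varphi<1$, the error in \eqref{eq:clt} has exact order $t^{-\varphi/2}+t^{-(1-\varphi)}$, unless the limiting bias and skewness both vanish. This is never smaller than $t^{-1/3}$ (Corollary \ref{cor:rate}).
\item Studentizing by a new online covariance estimator gives intervals and ellipsoids with coverage error $O(t^{-\varphi+\epsilon})$ (Theorem \ref{thm:student}). This includes $\varphi=1$, the only case in which the last iterate is $\sqrt t$-consistent. The covariance theorem of \citet{WDN26} excludes that case.
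\end{enumerate}

For the last iterate of general stochastic approximation, Gaussian approximation in Wasserstein distance is studied by \citet{KS26}, \citet{HWZM26} and \citet{ZX26}. \citet{HWZM26} obtain the order $\sqrt{\varphi_t}$, up to logarithms, with matching lower bounds. They compare with a Gaussian of finite-time covariance, as we do, and they observe the change of rate at $\varphi=2/3$. The bound \eqref{eq:intro} goes below the order $\sqrt{\varphi_t}$, to nearly its square. The closest higher-order work that we know is by \citet{Dip08a,Dip08b}, who derived Edgeworth expansions and second-order accurate intervals for the scalar Robbins--Monro process with steps proportional to $1/t$. Our process is multivariate, has a random preconditioner that depends on the whole past, and may use any $\varphi\in(0,1]$.

\medskip
\noindent\textbf{Technical challenges.}
\textbf{First}, Cram\'er's condition fails for categorical data with coordinate sketches. It is known that unequal weights can smooth a sum of lattice variables \citep{ABZ76,KS12}. We find this effect in the recursion itself: old samples are discounted, so at each relevant frequency some block of past samples has the right weight to make the characteristic function small.
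\textbf{Second}, $W_t$ is not a sum. We approximate it by a quadratic statistic and expand the quadratic part within the chosen block, a device from the theory of $U$-statistics \citep{CJV80,BGZ86}. This requires bounding the influence of one sample, including its lasting influence through the Hessian average.
\textbf{Third}, the optimal dependence on $q$ is lost if the remainder is bounded by Markov's inequality with $q$ moments. We truncate only a final window of samples, work conditionally on the earlier ones, and track how the error depends on the state at the start of the window.

\medskip
\noindent\textbf{Theoretical roadmap.}
Section \ref{sec:method} recalls the method. Section \ref{sec:assumptions} gives the regularity of the solver (Lemma \ref{lem:solver}) and global moment bounds (Theorem \ref{thm:moments}). Section \ref{sec:edgeworth} states the expansion, and Section \ref{sec:cov} the studentized result. Section \ref{sec:examples} contains examples and lower bounds. All proofs are in the appendix.

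\medskip
\noindent\textbf{Notation.}
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and the norm of a pair is the sum of the two norms. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the problem, the algorithm, the initial point and fixed exponents, but not on time indices. The density of $\cN(0,\Sigma)$ is $\phi_\Sigma$, and $\Sym(X)=(X+X^\top)/2$. For a random vector $W$ and a signed measure $\Psi$, we set $\dC(W,\Psi)=\sup_{\mathcal A}|\Pm(W\in\mathcal A)-\Psi(\mathcal A)|$, over convex Borel sets $\mathcal A$.

\section{The Accelerated Sketched Newton Method}\label{sec:method}

We describe the outer iteration first and the inner solver second.

\subsection{Outer iteration with Hessian averaging}

Fix $0<\gamma_H<\Upsilon_H$, and let $\cB$ be the set of symmetric matrices with spectrum in $[\gamma_H,\Upsilon_H]$. For symmetric $B$, let $[B]\in\cB$ be obtained by clipping the eigenvalues to this interval. Starting from deterministic $x_0$ and $B_0\in\cB$, the method computes
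\begin{equation}\label{eq:outer}
x_{t+1}=x_t+\varphi_tz_t,\qquad B_{t+1}=\frac1{t+1}\sum_{i=0}^{t}H_i,\qquad H_i=\nabla^2F(x_i;\xi_i),
\end{equation}
where $z_t$ approximately solves $[B_t]z=-\nabla F(x_t;\xi_t)$. \citet{WDN26} assume that all sample Hessians lie in $\cB$. Then $[B_t]=B_t$, and \eqref{eq:outer} is exactly their method. We borrow clipping from \citet{WYN26} only to include singular or unbounded sample Hessians, and we do not study its cost.

\subsection{Inner solver with Nesterov's acceleration}

Given $B\in\cB$, a vector $g$ and i.i.d.\ sketches $\bS=(S_0,\dots,S_{\tau-1})$ in $\R^{d\times d_S}$, the solver starts from $z^{(0)}=v^{(0)}=0$ and repeats
\begin{align*}
a^{(j)}&=\alpha v^{(j)}+(1-\alpha)z^{(j)}, & \omega^{(j)}&=BS_j(S_j^\top B^2S_j)^\dagger S_j^\top(Ba^{(j)}+g),\\
z^{(j+1)}&=a^{(j)}-\omega^{(j)}, & v^{(j+1)}&=\beta v^{(j)}+(1-\beta)a^{(j)}-\gamma\omega^{(j)}.
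\end{align*}
The parameters are given by a rule $(\alpha,\beta,\gamma)=\pi(B)$. Let $\tilde Z_j$ be the orthogonal projection onto the range of $BS_j$, and let $Z=\E\tilde Z_j$. By \citet[Lemma 3.5]{WDN26}, the output is $z^{(\tau)}=-(I-\tilde K(B,\bS))B^{-1}g$, where $\tilde K=(I\ \ 0)\,\tilde C_{\tau-1}\cdots\tilde C_0\,(I\ \ I)^\top$ and
\[
\tilde C_j=\begin{pmatrix}1-\alpha&\alpha\\(1-\alpha)(1-\beta)&\alpha+\beta-\alpha\beta\end{pmatrix}\otimes I-\begin{pmatrix}1-\alpha&\alpha\\(1-\alpha)\gamma&\alpha\gamma\end{pmatrix}\otimes\tilde Z_j .
\]
The mean $K(B)=\E\tilde K(B,\bS)$ is a polynomial in $Z$, so it is symmetric. The standard rule is
\begin{equation}\label{eq:rule}
\alpha=\frac1{1+\gamma\nu},\quad\beta=1-\sqrt{\frac\mu\nu},\quad\gamma=\frac1{\sqrt{\mu\nu}},
\end{equation}
with $\mu=\lambda_{\min}(Z)$ and $\nu=\lambda_{\max}(Z^{-1/2}\E[\tilde Z_0Z^{-1}\tilde Z_0]Z^{-1/2})$.

The pairs $\zeta_t=(\xi_t,\bS_t)$ are i.i.d., and $\bS_t$ is independent of $\xi_t$. Put $\cF_t=\sigma(\zeta_0,\dots,\zeta_t)$ and
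\[
\tilde R(B,\bS)=I-\tilde K([B],\bS),\qquad P(B,\bS)=\tilde R(B,\bS)[B]^{-1},\qquad \bar P(B)=\E P(B,\bS).
\]
With this notation, $z_t=-P(B_t,\bS_t)\nabla F(x_t;\xi_t)$.

\section{Assumptions and Global Moment Bounds}\label{sec:assumptions}

This section lists our conditions and shows that the pair $(x_t,B_t)$ stays close to a linear process.

\subsection{Assumptions}

Write $B^\star=\nabla^2f(x^\star)$. The first assumption concerns curvature and nondegeneracy.

\begin{assumption}\label{ass:curv}
The functions $f$ and $F(\cdot;\xi)$ are $C^2$, and $\nabla^2f$ is Lipschitz with values in $\cB$. Either (i) all sample Hessians lie in $\cB$, or (ii) $B^\star$ lies in the interior of $\cB$. The covariance of $\nabla F(x^\star;\xi)$ is positive definite.
\end{assumption}

The second assumption measures any additional smoothness by an exponent $\iota\in[0,1]$.

\begin{assumption}\label{ass:smooth}
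The rule $\pi$ is Lipschitz on $\cB$. There are linear maps $\cT$ and $\dot\pi$ such that, for all $x\in\R^d$ and $B\in\cB$,
\[
\|\nabla^2f(x)-B^\star-\cT[x-x^\star]\|\lesssim\|x-x^\star\|^{1+\iota},\quad
\|\pi(B)-\pi(B^\star)-\dot\pi[B-B^\star]\|\lesssim\|B-B^\star\|^{1+\iota}.
\]
\end{assumption}

For $\iota=0$, the two inequalities follow from the Lipschitz properties, with $\cT=0$ and $\dot\pi=0$. For $\iota=1$, the first holds whenever $\nabla^3f$ is Lipschitz. The third assumption concerns moments.

\begin{assumption}\label{ass:mom}
For some $q\in(2,\infty]$, the envelope
\[
G(\xi)=1+\|\nabla F(x^\star;\xi)\|+\sup_x\|\nabla^2F(x;\xi)\|+\sup_{x\ne x^\star}\frac{\|\nabla^2F(x;\xi)-\nabla^2F(x^\star;\xi)\|}{\|x-x^\star\|^\iota}
\]
has a finite $q$-th moment. The value $q=\infty$ means that all moments are finite.
\end{assumption}

By dominated convergence, sample gradients and Hessians are then unbiased. Let $R=I-K(B^\star)$ and $\lambda=\lambda_{\min}(R)$. The last assumption concerns the solver and the stepsize.

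\begin{assumption}\label{ass:solver}
We have $\|K(B)\|\le\gamma_H/(2\Upsilon_H)$ for all $B\in\cB$. The stepsize has $C_\varphi>0$ and $\varphi\in(0,1]$. If $\varphi=1$, then $C_\varphi\lambda>1/2$ and $q=\infty$.
\end{assumption}

\subsection{Guarantees of the sketching solver}

\begin{lemma}\label{lem:solver}
Suppose Assumptions \ref{ass:curv}--\ref{ass:solver} hold. Let $B$ range over $\cB$ in case (i) and over all symmetric matrices in case (ii). Uniformly in $\bS$, the map $B\mapsto P(B,\bS)$ is bounded and Lipschitz, and there is a bounded linear map $\dot P(\bS)$ with
\[
\|P(B,\bS)-P(B^\star,\bS)-\dot P(\bS)[B-B^\star]\|\lesssim\|B-B^\star\|\min\{1,\|B-B^\star\|^\iota\}.
\]
The same holds for $\tilde R$. Moreover, $\E\tilde R(B,\bS)$ has spectrum in $(1/2,3/2)$, and $v^\top\bar P(B)v\ge\|v\|^2/(2\Upsilon_H)$ for all $v$.
\end{lemma}

No moment of the condition number of the sketch is needed. Suppose that $Z\succeq\gamma_SI$ on $\cB$ for some $\gamma_S>0$. The proof of Lemma \ref{lem:solver} shows that $\mu$ and $\nu$ are then extreme eigenvalues of smooth matrix functions of $B$. Hence the rule \eqref{eq:rule} is Lipschitz. It admits $\iota=1$ if each of these eigenvalues is simple at $B^\star$ or locally constant. Fixed parameters also admit $\iota=1$.

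For the rule \eqref{eq:rule}, \citet[Lemma 3.7]{WDN26} show that $\|K\|\le2\tau(1-\sqrt{\mu/\nu})^{\tau-2}$. So our bound on $K$ follows from their condition $\tau(1-\sqrt{\mu/\nu})^{\tau-2}\le\gamma_H/(4\Upsilon_H)$, imposed on all of $\cB$. Consequently, for $\varphi<1$ and $\iota=0$, we add only two things to the hypotheses of their main theorem: the gradient covariance is nonsingular, and the sketching conditions hold uniformly on $\cB$.

\subsection{Global convergence in moments}

Our rates are expressed through the exponent
\begin{equation}\label{eq:rho}
\rho=\begin{cases}\min\{(1+\iota)/2,\ q/2-1\},&\varphi<1,\\ \min\{(1+\iota)/2,\ C_\varphi\lambda-1/2\},&\varphi=1.\end{cases}
\end{equation}
Let $\Delta_t=x_t-x^\star$ and $e_t=(\Delta_t,B_t-B^\star)$. Evaluate the $i$-th sample at the solution:
\[
g_i^\star=\nabla F(x^\star;\xi_i),\qquad H_i^\star=\nabla^2F(x^\star;\xi_i),\qquad P_i^\star=P(B^\star,\bS_i),\qquad\theta_i=-P_i^\star g_i^\star .
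\]
The linearization of $e_t$ is the process $y_t=(\ell_t,b_t)$ given by $y_0=0$ and
\begin{equation}\label{eq:linear}
\ell_{t+1}=(I-\varphi_tR)\ell_t+\varphi_t\theta_t,\qquad b_{t+1}=\frac1{t+1}\sum_{i=0}^t\big(H_i^\star-B^\star+\cT[\ell_i]\big).
\end{equation}

\begin{theorem}\label{thm:moments}
Under Assumptions \ref{ass:curv}--\ref{ass:solver}, for every finite $p\in[2,q]$ and every $r<\rho$,
\[
\E\|e_t\|^p+\E\|y_t\|^p=O(\varphi_t^{p/2}),\qquad \E\|e_t-y_t\|^{p/2}=O(\varphi_t^{rp/2}).
\]
\end{theorem}

For $\varphi=1$, these global bounds require only the local gain condition $C_\varphi\lambda>1/2$.

\section{Second-Order Uncertainty Quantification and Inference}\label{sec:inference}

We first expand the law of $W_t$. We then construct confidence sets that need no knowledge of the coefficients of the expansion.

\subsection{Edgeworth expansion and exact rate of normality}\label{sec:edgeworth}

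Let $\Pi_{k,i}=\prod_{j=i}^{k-1}(I-\varphi_jR)$. For fixed $t$, let $A_i=\varphi_t^{-1/2}\varphi_i\Pi_{t,i+1}$. With $\Gamma^\star=\E[\theta_0\theta_0^\top]$, the covariance of $\ell_t/\sqrt{\varphi_t}$ is
\[
\Sigma_t=\sum_{i<t}A_i\Gamma^\star A_i .
\]
Write $\mathcal LX=RX+XR$. The matrix $\Sigma^\star$ in \eqref{eq:clt} solves $\mathcal L\Sigma^\star-\mathbf 1_{\{\varphi=1\}}\Sigma^\star/C_\varphi=\Gamma^\star$.

Two maps describe the second-order terms of the update. For pairs $y=(\ell,b)$ and $y'=(\ell',b')$, set
\begin{align*}
\sM_iy&=-(P_i^\star H_i^\star-R)\ell-\dot P(\bS_i)[b]\,g_i^\star,\\
\sN(y,y')&=-\tfrac12\bar P(B^\star)\cT[\ell]\ell'-\E\big[\dot P(\bS)[b]\big]B^\star\ell' .
\end{align*}
The random linear map $\sM_i$ has mean zero and describes how the noise depends on the state. The bilinear map $\sN$ is the quadratic part of the mean direction. If $\rho>1/2$, put $c_i(u)=\varphi_t^{-1/2}\E[y_i\,u^\top\ell_t]$ for $u\in\R^d$, and define a vector $m_t$ and a cubic form $\kappa_t$ by
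\begin{align}
\sqrt{\varphi_t}\,m_t&=\sum_{i<t}A_i\,\E\sN(y_i,y_i),\label{eq:m}\\
\sqrt{\varphi_t}\,\kappa_t(u)&=\sum_{i<t}\Big\{\E(u^\top A_i\theta_i)^3+6\,\E\big[(u^\top A_i\theta_i)\,u^\top A_i\sM_ic_i(u)\big]+6\,u^\top A_i\sN(c_i(u),c_i(u))\Big\}.\label{eq:kappa}
\end{align}
If $\rho\le1/2$, put $m_t=0$ and $\kappa_t=0$.

\begin{lemma}\label{lem:coef}
Under Assumptions \ref{ass:curv}--\ref{ass:solver}, we have $\Sigma_t\to\Sigma^\star\succ0$, and $m_t,\kappa_t$ are bounded. Moreover:
\begin{enumerate}
\item If $\varphi=1$, then $\Sigma_t-\Sigma^\star=O(t^{-a})$ for every $a\le1$ with $a<2C_\varphi\lambda-1$.
\item If $\varphi<1$, then $\Sigma_t=\Sigma^\star+\varsigma_t\mathcal L^{-1}\Sigma^\star+O(\varphi_t+\varsigma_t^2)$, where $\varsigma_t=\varphi/(t\varphi_t)$.
\item If $\varphi<1$ and $\rho>1/2$, then $m_t\to m^\star$ and $\kappa_t\to\kappa^\star$. With $N\sim\cN(0,\Sigma^\star)$, the limits are
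\[
m^\star=-\tfrac12(B^\star)^{-1}\E\big[\cT[N]N\big],\qquad\kappa^\star(u)=\int_0^\infty\mathsf k(e^{-vR}u)\,dv,
\]
where $\mathsf k(u)=\E(u^\top\theta_0)^3-6\E[(u^\top\theta_0)u^\top P_0^\star H_0^\star\Sigma^\star u]-3u^\top\bar P(B^\star)\cT[\Sigma^\star u]\Sigma^\star u$.
\end{enumerate}
\end{lemma}

Let $\Psi_t$ be the signed measure with density
\[
\Big\{1-\sqrt{\varphi_t}\Big(m_t^\top\nabla+\frac16\kappa_t(\nabla)\Big)\Big\}\phi_{\Sigma_t}.
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:curv}--\ref{ass:solver}, with $\rho$ as in \eqref{eq:rho}, for every $\epsilon>0$,
\[
\sup_{\mathcal A\ \mathrm{convex}}\bigg|\Pm\Big(\frac{x_t-x^\star}{\sqrt{\varphi_t}}\in\mathcal A\Big)-\Psi_t(\mathcal A)\bigg|=O(\varphi_t^{\rho-\epsilon}).
\]
\end{theorem}

Together with Lemma \ref{lem:coef}, this implies \eqref{eq:clt} with a polynomial rate, and extends it to $\varphi\le1/2$. For a smooth problem with $\varphi<1$, four moments give the remainder $O(\varphi_t^{1-\epsilon})$. The expansion also determines the accuracy of \eqref{eq:clt} itself, with no loss of $\epsilon$.

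\begin{corollary}\label{cor:rate}
Suppose in addition that $\rho>1/2$. If $\varphi=1$, then $\dC(W_t,\cN(0,\Sigma^\star))\lesssim t^{-1/2}$. If $\varphi<1$, then
\[
\dC(W_t,\cN(0,\Sigma^\star))\lesssim t^{-\varphi/2}+t^{-(1-\varphi)},
\]
and the reverse inequality holds as well whenever $(m^\star,\kappa^\star)\ne0$.
\end{corollary}

\subsection{Online covariance estimation and coverage error}\label{sec:cov}

The correction in $\Psi_t$ is odd. As in classical theory \citep{Hall92}, it therefore does not affect symmetric intervals. The difference between $\Sigma_t$ and $\Sigma^\star$ does affect them. If $\rho=1$ and $\varphi\in(1/2,1)$, Theorem \ref{thm:main} and Lemma \ref{lem:coef}(b) show that even an interval built from the true $\Sigma^\star$ undercovers by order $t^{-(1-\varphi)}$. We thus estimate the finite-time covariance $\varphi_t\Sigma_t$. Set $V_0=0$, $\tilde R_t=\tilde R(B_t,\bS_t)$, and
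\begin{equation}\label{eq:V}
V_{t+1}=(I-\varphi_t\tilde R_t)V_t(I-\varphi_t\tilde R_t)^\top+(x_{t+1}-x_t)(x_{t+1}-x_t)^\top .
\end{equation}
This is the usual covariance recursion of a linear system, with $R$ and $\Gamma^\star$ replaced by one-sample estimates. It keeps $V_t$ positive semidefinite and has no tuning parameter.

The product $\tilde R_tv$ is obtained by running the solver with $\omega^{(j)}=\tilde Z_j(a^{(j)}-v)$, using the sketches already drawn. Hence \eqref{eq:V} costs $O(\tau d_Sd^2)$ operations and $O(d^2)$ extra memory. This is the order of one solver call with dense sketches, but it exceeds that of a call with coordinate sketches.

For a fixed matrix $\Xi$ of full row rank, let
\[
T_t=(\Xi V_t\Xi^\top)^{-1/2}\,\Xi(x_t-x^\star),
\]
with $T_t=0$ if $\Xi V_t\Xi^\top$ is singular.

\begin{theorem}\label{thm:student}
Suppose Assumptions \ref{ass:curv}--\ref{ass:solver} hold with $\iota=1$ and $q\ge8$. If $\varphi=1$, suppose also that $C_\varphi\lambda\ge3/2$. Then $V_t/\varphi_t-\Sigma_t=O_p(\sqrt{\varphi_t})$ and $\dC(T_t,\cN(0,I))=O(\sqrt{\varphi_t})$. Moreover, for every $\epsilon>0$,
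\[
\sup_{\mathcal A\ \mathrm{convex},\ \mathcal A=-\mathcal A}\big|\Pm(T_t\in\mathcal A)-\cN(0,I)(\mathcal A)\big|=O(\varphi_t^{1-\epsilon}).
\]
In particular, if $w\ne0$ and $\mathfrak z$ is the $(1-a/2)$-quantile of $\cN(0,1)$, then
\[
\Pm\Big(w^\top x^\star\in\big[w^\top x_t\pm\mathfrak z\,(w^\top V_tw)^{1/2}\big]\Big)=1-a+O(\varphi_t^{1-\epsilon}).
\]
\end{theorem}

Since $\lambda>1/2$, the stepsize $\varphi_t=3/(t+1)$ always meets the gain condition. It gives intervals of length $O_p(t^{-1/2})$ and coverage error $O(t^{-1+\epsilon})$, and $V_t/\varphi_t$ estimates $\Sigma^\star$ at rate $t^{-1/2}$. For comparison, \citet[Theorem 4.6]{WDN26} obtain the rate $t^{-(1-\varphi)/2}$ for $\varphi\in(1/2,1)$, which is slower than $t^{-1/4}$. Their bound holds in expectation and needs fewer gradient moments and less smoothness.

\section{Examples and Sharpness}\label{sec:examples}

\noindent$\bullet$ \textbf{Regression models.}
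Consider least squares with covariate $a$, residual $\varepsilon$ and $\E[aa^\top]\succ0$. Here $\cT=0$ and $G\lesssim1+\|a\||\varepsilon|+\|a\|^2$. For ridge-penalized logistic regression, $G\lesssim1+\|a\|^3$, and $\nabla^3f$ is Lipschitz when $\E\|a\|^4<\infty$. Both objectives admit $\iota=1$. The covariates, responses and sketches may all take finitely many values.

\medskip
\noindent$\bullet$ \textbf{Optimality of the exponent.}
For $\iota=1$, each restriction in \eqref{eq:rho} is necessary, already for estimating a mean.

\begin{proposition}\label{prop:sharp}
Let $d=1$, $F(x;\xi)=(x-\xi)^2/2$ with $\xi$ symmetric, $S_j=1$ and $B_0=1$. Then $\iota=\lambda=1$ and $\Psi_t=\cN(0,\Sigma_t)$. For stepsizes allowed by Assumption \ref{ass:solver}, the following hold.
\begin{enumerate}
\item If $\xi=\pm1$ and $x_0=0$, then $\dC(W_t,\Psi_t)\gtrsim\varphi_t/\sqrt{\log t}$.
\item If $\varphi<1$, $x_0=0$ and $\Pm(|\xi|>v)=v^{-q'}$ for $v\ge1$, where $q'>q$, then $\dC(W_t,\Psi_t)\gtrsim\varphi_t^{q'/2-1}/\log^{q'}t$.
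\item If $\varphi=1$ and $1/2<C_\varphi\le3/2$, then $\dC(W_t,\Psi_t)\gtrsim t^{1/2-C_\varphi}$ for some $x_0$ and some $\xi$ with all moments.
\end{enumerate}
\end{proposition}

When $\varphi=C_\varphi=1$, the iterate in this example is the sample mean. For lattice data it has atoms of size $t^{-1/2}$, which no continuous approximation can match. Theorem \ref{thm:main} shows that this obstruction disappears as soon as $\varphi<1$ or $C_\varphi\lambda>1$.

\section{Conclusion}

We strengthened the limit theorem for accelerated sketched Newton iterates to an Edgeworth expansion that needs no Cram\'er condition, and we obtained online confidence sets with coverage error $O(\varphi_t^{1-\epsilon})$. For smooth problems, the exponent of the remainder is optimal in the number of moments and in the gain. Some limitations remain. The dimension is fixed, the remainder loses a factor $\varphi_t^{-\epsilon}$, and the case $\varphi=1$ uses all moments. We also keep the lower bound on the number of sketching steps, and we do not reduce the limiting covariance.

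\section*{Impact Statement}
This work is theoretical. It concerns the calibration of confidence intervals for streaming data, and we see no specific societal risk arising from it.

\appendix

\section{Proofs of Section \ref{sec:assumptions}}\label{app:A}

Throughout the appendix we fix $r\in(0,\rho)$, with $r>1/2$ whenever $\rho>1/2$. Put $\bar r=1$ if $\varphi<1$ and $\bar r=r$ if $\varphi=1$. If $\varphi<1$ and $q=\infty$, we replace $q$ by an arbitrary finite number that is at least $8$; this does not change $\rho$. The horizon $t$ is large, and $h=\varphi_t$. A quantity is \emph{negligible} if it is $O(t^{-n})$ for every $n$.

\subsection{Proof of Lemma \ref{lem:solver}}

Let the columns of $U$ be an orthonormal basis of the range of $S_j$. For $B\in\cB$, we have $\tilde Z_j=BU(U^\top B^2U)^{-1}U^\top B$ and $U^\top B^2U\succeq\gamma_H^2I$. Hence the derivatives of each order of $B\mapsto\tilde Z_j$ are bounded on $\cB$, uniformly in $S_j$. The matrix $\tilde K$ is a polynomial in the $\tilde Z_j$ and in $\pi(B)$. So Assumption \ref{ass:smooth} gives the claims about $P$ and $\tilde R$ on $\cB$.

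Clipping is the Frobenius projection onto the convex set $\cB$, and is therefore Lipschitz. In case (ii) it is the identity near $B^\star$. Away from $B^\star$, the displayed bound follows from the Lipschitz property. Finally, $\|K\|\le\gamma_H/(2\Upsilon_H)<1/2$ gives the spectral claim, and
\[
v^\top(I-K)[B]^{-1}v\ge\|v\|^2/\Upsilon_H-\|K\|\|v\|^2/\gamma_H\ge\|v\|^2/(2\Upsilon_H).\tag*{$\square$}
\]

\subsection{Weights, truncation and one-step expansions}

\begin{lemma}\label{lem:weights}
There is $c>0$ such that $w_{k,i}=\exp(-c\sum_{j=i}^{k-1}\varphi_j)$ satisfies, for $i<k$ and $0\le a\le\bar r+1/2$,
\[
\varphi_i^a\|\Pi_{k,i+1}\|\lesssim\varphi_k^aw_{k,i},\qquad\sum_{i<k}\varphi_iw_{k,i}\lesssim1,\qquad\sum_{k>i}\varphi_kw_{k,i}\lesssim1 .
\]
\end{lemma}

\begin{proof}
Since $R$ is symmetric, $\|\Pi_{k,i+1}\|\lesssim\exp(-\lambda\sum_{j=i}^{k-1}\varphi_j)$. Also $\log(\varphi_j/\varphi_{j+1})\le\varphi/(j+1)$. This bound is $o(\varphi_j)$ if $\varphi<1$. If $\varphi=1$, it equals $\varphi_j/C_\varphi$, and $(r+1/2)/C_\varphi<\lambda$. The first claim follows. Both sums are at most a constant times $\int_0^\infty e^{-cv}dv$.
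\end{proof}

The same computation proves the following standard fact for nonnegative sequences and $a\ge0$:
\begin{equation}\label{eq:chung}
u_{i+1}\le(1-c'\varphi_i)u_i+O(\varphi_i\,i^{-a})\ \text{ for large }i\quad\Longrightarrow\quad u_i=O(i^{-a}),
\end{equation}
provided $c'>0$, and $c'C_\varphi>a$ if $\varphi=1$. Lemma \ref{lem:weights} also gives $\|A_i\|\lesssim\varphi_i^{1/2}w_{t,i}$ and
\begin{equation}\label{eq:A}
\|A_i\|\lesssim h^{\min\{\bar r,1/2\}},\quad\sum_i\|A_i\|^2\lesssim1,\quad\sum_i\|A_i\|\varphi_i^a\lesssim h^{a-1/2}\quad(0\le a\le\bar r+1/2).
\end{equation}

\noindent$\bullet$ \textbf{The final window.}
If $\varphi=1$, put $s=0$ and $G_i=G(\xi_i)$, and leave the process unchanged. If $\varphi<1$, put $s=t-\lceil h^{-1}\log^2t\rceil$. Then $\varphi_i\asymp h$ for $s\le i\le t$, while $\|\Pi_{t,s}\|$ and $\sum_{j<s}\|A_j\|$ are negligible.

In the latter case, for $s\le i<t$, we replace $F(\cdot;\xi_i)$ by $f$ whenever $G(\xi_i)>h^{-1/2}$. Call the new loss $\hat F$. This changes the trajectory with probability at most $(t-s)h^{q/2}\E G^q\lesssim h^r$. Let $\mathfrak m=\E\hat F-f$. Since $\E[G;G>h^{-1/2}]\lesssim h^{(q-1)/2}$,
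\begin{equation}\label{eq:bias}
\|\nabla\mathfrak m(x)\|\lesssim h^{r+1/2}(1+\|x-x^\star\|),\qquad\|\nabla^2\mathfrak m(x)\|\lesssim h^{r+1/2}.
\end{equation}
The centered loss $\mathring F=\hat F-\mathfrak m$ has mean $f$. Its envelope is $O(G_i)$, where $G_i=\min\{G(\xi_i),h^{-1/2}\}$. For $i<s$, put $G_i=G(\xi_i)$. Where there is no truncation, read $\mathring F=F$ and $\mathfrak m=0$.

Unless stated otherwise, $(x_i,B_i)$ now denotes the modified process. For $i\ge s$, the variables $g_i^\star,H_i^\star,\theta_i,\sM_i$ are computed from $\mathring F$, and $y_i$ is built from them by \eqref{eq:linear}. The coefficients $\Sigma_t,m_t,\kappa_t$ keep their original meaning. In the window, $\E G_i^p\lesssim h^{-(p-q)_+/2}$ if $\varphi<1$, and $\E G_i^p\lesssim1$ if $\varphi=1$. In both cases,
\begin{equation}\label{eq:env}
\E G_i^p\lesssim\varphi_i^{1-p/2}\qquad(p\ge2,\ s\le i<t).
\end{equation}
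We write $\|\cdot\|_p$ for the $L^p$ norm \emph{conditional on $\cF_{s-1}$}. The dependence on the past is carried by
\[
\Lambda=1+\varphi_s^{-1/2}(\|e_s\|+\|y_s\|)+\big(\varphi_s^{-r}\|e_s-y_s\|\big)^{1/2},
\]
and all implicit constants are deterministic. If $\varphi=1$, then $\Lambda$ is a constant.

\begin{lemma}\label{lem:sums}
For $s<k\le t$, let $\mathcal S_k=\sum_{i=s}^{k-1}\varphi_i\Pi_{k,i+1}X_i$ and $\mathcal S_k'=k^{-1}\sum_{i=s}^{k-1}X_i$. Let $a\ge0$.
\begin{enumerate}
\item Suppose $p\ge1$ and $\|X_i\|_p\le\varphi_i^a$. Then $\|\mathcal S_k\|_p\lesssim\varphi_k^a$ if $a\le\bar r+1/2$, and $\|\mathcal S_k'\|_p\lesssim\varphi_k^a$ if $a<1$.
\item Suppose $p\ge2$ and the $X_i$ are martingale differences with $\|X_i\|\le G_iY_i$, where $Y_i$ is $\cF_{i-1}$-measurable and $\|Y_i\|_p\le\varphi_i^a$. Then $\|\mathcal S_k\|_p\lesssim\varphi_k^{a+1/2}$ if $a\le\bar r$, and $\|\mathcal S_k'\|_p\lesssim\varphi_k^{a+1/2}$ if $a<1/2$.
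\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the triangle inequality and Lemma \ref{lem:weights}. For (b), use the martingale Rosenthal inequality \citep[Theorem 2.12]{HH80} and Minkowski's inequality. For deterministic weights $v_i$, they give
\[
\Big\|\sum_iv_iX_i\Big\|_p\lesssim\Big(\sum_i\|v_i\|^2\varphi_i^{2a}\Big)^{1/2}+\Big(\sum_i\|v_i\|^p\varphi_i^{ap}\,\E G_i^p\Big)^{1/p}.
\]
For $\mathcal S_k$, we have $\|v_i\|\varphi_i^a\lesssim\varphi_k^{a+1/2}\varphi_i^{1/2}w_{k,i}$. By \eqref{eq:env} and Lemma \ref{lem:weights}, both terms are $O(\varphi_k^{a+1/2})$. For $\mathcal S_k'$, the first term is $O(k^{-1/2}\varphi_k^a)$, and $k^{-1}\lesssim\varphi_k$. Without truncation, the second term is at most a constant times the first. With truncation, it is $O(h^{a+1/2}(kh)^{1/p-1})=O(h^{a+1/2})$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\delta_i=\min\{1,\|e_i\|^\iota\}$ and $\varepsilon_i=\varphi_i^{r+1/2}(1+\|\Delta_i\|)$. Then
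\begin{align*}
z_i&=\theta_i-R\Delta_i+\sM_ie_i+\sN(e_i,e_i)+\sn_i+\sd_i,\\
H_i&=H_i^\star+\cT[\Delta_i]+\sn_i'+\sd_i',
\end{align*}
where $\sn_i$ and $\sn_i'$ are martingale differences and
\[
\|\sn_i\|\lesssim G_i\|e_i\|\delta_i,\quad\|\sd_i\|\lesssim\|e_i\|^2\delta_i+\varepsilon_i,\quad\|\sn_i'\|\lesssim G_i\delta_i,\quad\|\sd_i'\|\lesssim\|e_i\|\delta_i+\varepsilon_i .
\]
\end{lemma}

\begin{proof}
Let $\mathring z_i=-P(B_i,\bS_i)\nabla\mathring F(x_i;\xi_i)$. By \eqref{eq:bias}, $z_i-\mathring z_i=O(\varepsilon_i)$, and we put this difference in $\sd_i$. By the definition of the envelope, $\nabla\mathring F(x_i;\xi_i)=g_i^\star+H_i^\star\Delta_i+O(G_i\|e_i\|\delta_i)$. Multiply by the expansion in Lemma \ref{lem:solver} and use $P(B_i,\bS_i)-P_i^\star=O(\delta_i)$. This gives
\begin{equation}\label{eq:z}
\mathring z_i=\theta_i-R\Delta_i+\sM_ie_i+O(G_i\|e_i\|\delta_i).
\end{equation}
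Similarly, $\nabla f(x_i)=B^\star\Delta_i+\frac12\cT[\Delta_i]\Delta_i+O(\|e_i\|^2\delta_i)$ and $\bar P(B^\star)B^\star=R$, so
\[
\E[\mathring z_i\mid\cF_{i-1}]=-\bar P(B_i)\nabla f(x_i)=-R\Delta_i+\sN(e_i,e_i)+O(\|e_i\|^2\delta_i).
\]
Take for $\sn_i$ the remainder in \eqref{eq:z} minus its conditional mean. For the second line, $\nabla^2\mathring F(x_i;\xi_i)-H_i^\star$ is $O(G_i\delta_i)$ and has conditional mean $\cT[\Delta_i]+O(\|e_i\|\delta_i)$. Center it in the same way and use \eqref{eq:bias}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}}

We first prove a conditional version, which is also needed later.

\begin{lemma}\label{lem:cond}
For $s\le k\le t$ and every $p\ge2$, we have $\|e_k\|_p+\|y_k\|_p\lesssim\Lambda\varphi_k^{1/2}$ and $\|e_k-y_k\|_p\lesssim\Lambda^2\varphi_k^r$.
\end{lemma}

\begin{proof}
\noindent$\bullet$ \textbf{Step 1: descent.}
Let $U=(f-f(x^\star))^{p/2}$. Then $U(x)\asymp\|x-x^\star\|^p$ and $\|\nabla^2U(x)\|\lesssim\|x-x^\star\|^{p-2}$. Put $c_0=\gamma_H/(4\Upsilon_H)$. Lemma \ref{lem:solver} and $\|\nabla f\|^2\ge2\gamma_H(f-f(x^\star))$ give $\nabla U^\top\bar P(B)\nabla f\ge2pc_0U$. Also $\|z_i\|\lesssim G_i(1+\|\Delta_i\|)$. By Taylor's formula, \eqref{eq:bias} and \eqref{eq:env},
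\begin{align*}
\E[U(x_{i+1})\mid\cF_{i-1}]\le{}&(1-2pc_0\varphi_i)U(x_i)+C\varphi_i^{r+3/2}\|\Delta_i\|^{p-1}(1+\|\Delta_i\|)\\
&+C\varphi_i^2\|\Delta_i\|^{p-2}(1+\|\Delta_i\|^2)+C\varphi_i^{1+p/2}(1+\|\Delta_i\|^p).
\end{align*}
For large $i$, Young's inequality bounds the right side by $(1-pc_0\varphi_i)U(x_i)+C'\varphi_i^{1+p/2}$. If $\varphi<1$, iterating gives $\|\Delta_k\|_p\lesssim\Lambda\varphi_k^{1/2}$. If $\varphi=1$, then \eqref{eq:chung} gives $\|\Delta_k\|_p\lesssim\varphi_k^a$ with $a=\min\{1,c_0C_\varphi\}/2$. This exponent does not depend on $p$.

\smallskip\noindent$\bullet$ \textbf{Step 2: the Hessian average.}
We have $B_k-B^\star=\frac sk(B_s-B^\star)+\frac1k\sum_{i=s}^{k-1}(H_i-B^\star)$. Each summand is a martingale difference of size $O(G_i)$ plus a term of size $O(\|\Delta_i\|+\varphi_i^{1/2})$. By Lemma \ref{lem:sums}, a bound $\|\Delta_i\|_p\lesssim\Lambda\varphi_i^a$ with $a\le1/2$ implies $\|e_k\|_p\lesssim\Lambda\varphi_k^a$.

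\smallskip\noindent$\bullet$ \textbf{Step 3: improving the exponent when $\varphi=1$.}
For every $\varphi$, Lemma \ref{lem:step} gives
\begin{equation}\label{eq:unroll}
\Delta_k=\Pi_{k,s}\Delta_s+\sum_{i=s}^{k-1}\varphi_i\Pi_{k,i+1}\big\{\theta_i+\sM_ie_i+\sn_i+\sN(e_i,e_i)+\sd_i\big\}.
\end{equation}
Let $\varphi=1$, and suppose $\|e_i\|_p\lesssim\varphi_i^a$ for all $p$. The first three terms in braces are martingale differences of size $O(G_i(1+\|e_i\|))$. The other two are $O(\|e_i\|^2+\varepsilon_i)$. Also $\|\Pi_{k,0}\|\lesssim\varphi_k^{r+1/2}$. Lemma \ref{lem:sums} and Step 2 therefore improve $a$ to $\min\{2a,1/2\}$, for all $p$. Finitely many repetitions give $a=1/2$.

\smallskip\noindent$\bullet$ \textbf{Step 4: the linear process.}
Applying Lemma \ref{lem:sums} to \eqref{eq:linear}, first for $\ell_k$ and then for $b_k$, gives $\|y_k\|_p\lesssim\Lambda\varphi_k^{1/2}$.

\smallskip\noindent$\bullet$ \textbf{Step 5: the linearization error.}
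Let $a_0=\min\{r,1/2\}$. In \eqref{eq:unroll}, apply Lemma \ref{lem:sums}(b) with $a=a_0$ to $\sM_ie_i+\sn_i$, and part (a) with $a=a_0+1/2$ to $\sN(e_i,e_i)+\sd_i$. We obtain
\begin{equation}\label{eq:first}
\Big\|\Delta_k-\Pi_{k,s}\Delta_s-\sum_{i=s}^{k-1}\varphi_i\Pi_{k,i+1}\theta_i\Big\|_p\lesssim\Lambda^2\varphi_k^{a_0+1/2}.
\end{equation}
Since $a_0+1/2\ge r$ and $\|\Pi_{k,s}(\Delta_s-\ell_s)\|\lesssim\Lambda^2\varphi_k^r$, it follows that $\|\Delta_k-\ell_k\|_p\lesssim\Lambda^2\varphi_k^r$. Next,
\[
B_k-B^\star-b_k=\frac sk(B_s-B^\star-b_s)+\frac1k\sum_{i=s}^{k-1}\big\{\cT[\Delta_i-\ell_i]+\sd_i'+\sn_i'\big\}.
\]
Recall that $r<(1+\iota)/2$. Apply part (a) with $a=r$ to the first two summands, and part (b) with $a=(r-1/2)_+$ to $\sn_i'$. This gives the bound $O(\Lambda^2\varphi_k^r)$.
\end{proof}

For $\varphi=1$, Theorem \ref{thm:moments} follows directly from Lemma \ref{lem:cond}. For $\varphi<1$, repeat the proof for the unmodified process with $s=0$, so that $\Lambda$ is constant, and use \eqref{eq:chung} in Step 1. Lemma \ref{lem:step} holds for this process, and so does Lemma \ref{lem:sums} for $p\le q$. Steps 1, 2 and 4 use no moment above $p$, and Step 3 is not needed. In Step 5, bound the martingale sums in $L^p$ and the other sums in $L^{p/2}$. \hfill$\square$

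\medskip
The modification starts at time $s$. So for $\varphi<1$, Theorem \ref{thm:moments} gives $\E\Lambda^q\lesssim1$. Since $2+2r<q$, for every $\varphi$ we have
\begin{equation}\label{eq:eta}
\E\eta\lesssim h^r,\qquad\text{where}\quad\eta\coloneqq\Lambda^{2+2r}h^r .
\end{equation}

\section{Proofs of Section \ref{sec:inference}}

When $r>1/2$, we use the decomposition $y_i=\sum_{j<i}y_{ij}$, where
\[
y_{ij}=\Big(\varphi_j\Pi_{i,j+1}\theta_j,\ \ \frac1i\Big\{H_j^\star-B^\star+\sum_{j<k<i}\cT[\varphi_j\Pi_{k,j+1}\theta_j]\Big\}\Big)
\]
is a centered function of $\zeta_j$. By Lemma \ref{lem:weights} with $a=1$, its two components are $O(\varphi_iw_{i,j}G_j)$ and $O(G_j/i)$. With $\sigma_{ij}=\varphi_iw_{i,j}+1/i$, we thus have, with or without truncation,
\begin{equation}\label{eq:yij}
\|y_{ij}\|\lesssim\sigma_{ij}G_j,\qquad\sigma_{ij}\lesssim\varphi_i,\qquad\sum_{j<i}\sigma_{ij}\lesssim1 .
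\end{equation}

\subsection{Proof of Lemma \ref{lem:coef}}

This proof concerns the unmodified variables. By Jensen's inequality, $\Gamma^\star\succeq\bar P(B^\star)\operatorname{Cov}(g_0^\star)\bar P(B^\star)^\top\succ0$, and hence $\Sigma^\star\succ0$. By \eqref{eq:A}, $\Sigma_t$ is bounded. From \eqref{eq:linear} and $\varphi_t/\varphi_{t+1}=1+\varphi/t+O(t^{-2})$,
\[
\Sigma_{t+1}=\Sigma_t-\varphi_t(\mathcal L\Sigma_t-\Gamma^\star)+(\varphi/t)\Sigma_t+O(\varphi_t^2).
\]
The operator $\mathcal L$ is symmetric for the Frobenius inner product, with smallest eigenvalue $2\lambda$. If $\varphi=1$, then $X_t=\Sigma_t-\Sigma^\star$ satisfies $X_{t+1}=X_t-\varphi_t(\mathcal L-1/C_\varphi)X_t+O(t^{-2})$. If $\varphi<1$, then $X_t=\Sigma_t-\Sigma^\star-\varsigma_t\mathcal L^{-1}\Sigma^\star$ satisfies
\[
X_{t+1}=X_t-\varphi_t(\mathcal L-\varsigma_t)X_t+O\big(\varphi_t(\varphi_t+\varsigma_t^2)\big),
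\]
because $\varsigma_{t+1}-\varsigma_t=O(\varphi_t\varsigma_t^2)$. Now \eqref{eq:chung} gives (a) and (b).

Let $\rho>1/2$, so that $q>3$ and $\|A_i\|\lesssim\sqrt h$. By \eqref{eq:yij},
\begin{equation}\label{eq:ci}
\E\sN(y_i,y_i)=\sum_{j<i}\E\sN(y_{ij},y_{ij})=O(\varphi_i),\qquad c_i(u)=\sum_{j<i}\E[y_{ij}\,u^\top A_j\theta_j]=O(\sqrt h\|u\|),
\end{equation}
and both bounds hold for the sums of norms. By \eqref{eq:A}, the sums in \eqref{eq:m} and \eqref{eq:kappa} are then absolutely $O(\sqrt h)$ for $\|u\|\le1$. So $m_t$ and $\kappa_t$ are bounded.

For (c), we have $\E\|b_i\|^2\lesssim1/i=o(\varphi_i)$ and $\E[\ell_i\ell_i^\top]/\varphi_i\to\Sigma^\star$. Put $v=\sum_{j=i}^{t-1}\varphi_j$. Uniformly for bounded $v$, we have $\varphi_i/h\to1$ and
\begin{gather*}
h^{-1/2}A_i=e^{-vR}+o(1),\qquad h^{-1/2}c_i(u)=(\Sigma^\star e^{-vR}u,\,0)+o(1),\\
h^{-1}\E\sN(y_i,y_i)=-\tfrac12R(B^\star)^{-1}\E\big[\cT[N]N\big]+o(1).
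\end{gather*}
Thus $m_t$ and $\kappa_t(u)$ are Riemann sums in $v$. Their terms are $O(\varphi_iw_{t,i})$ by Lemma \ref{lem:weights}, so large $v$ contribute uniformly little. The limits are the stated expressions. \hfill$\square$

\subsection{An Edgeworth expansion for quadratic statistics}

In this subsection, all expectations are over $\zeta_s,\dots,\zeta_{t-1}$. Let $L=\sum_{j=s}^{t-1}A_j\theta_j$ and $\Sigma_L=\operatorname{Cov}(L)$. Truncation changes second moments by $O(h^{q/2-1})$. Hence Lemma \ref{lem:sums}, \eqref{eq:A} and the bound on $\E G_j^4$ give
\begin{equation}\label{eq:L}
\Sigma_L=\Sigma_t+O(h^r),\qquad\|L\|_p\lesssim1,\qquad\sum_{j\ge s}\E\|A_j\theta_j\|^4\lesssim h^r .
\end{equation}

Let $\mathcal G=\{\zeta:G(\xi)\le G_*\}$. Choose the constant $G_*$ so large that $\Pm(\mathcal G)\ge1/2$ and, for large $t$, $\operatorname{Cov}(\theta_j\mid\zeta_j\in\mathcal G)\succeq\Gamma^\star/2$. On $\mathcal G$, the vector $\theta_j$ is bounded. Apply $1-\cos a\ge a^2/4$, valid for $|a|\le1$, to the difference of two independent copies. This gives $c_1>0$ with
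\begin{equation}\label{eq:nondeg}
1-\big|\E[e^{\im v^\top\theta_j}\mid\zeta_j\in\mathcal G]\big|^2\gtrsim\|v\|^2\qquad\text{for }\|v\|\le c_1 .
\end{equation}
The next lemma moves every relevant frequency into this range. It takes the place of Cram\'er's condition.

\begin{lemma}\label{lem:block}
Fix $\epsilon>0$. For large $t$ and $h^{-\epsilon}\le\|u\|\le h^{\epsilon-r}$, there is a set $J\subset\{s,\dots,t-1\}$ with
\[
\max_{j\in J}\|A_ju\|\le c_1,\qquad\sum_{j\in J}\|A_ju\|^2\gtrsim\log^2t,\qquad\|u\|^2|J|\lesssim(\|u\|^2+h^{-1})\log^2t .
\]
\end{lemma}

\begin{proof}
Let $s_1=\max\{s,\lceil\log^3t\rceil\}$. We have $A_j=(\varphi_j/\varphi_{j+1})(I-\varphi_{j+1}R)A_{j+1}$. So $\log\|A_ju\|-\log\|A_{j+1}u\|=O(\varphi_j)$ for $j\ge s_1$. Consequently, $\|A_ju\|$ varies by a factor of at most $2$ on any interval $J\subset[s_1,t-1]$ with $\sum_{j\in J}\varphi_j=o(1)$. Note also that $\|A_{t-1}u\|\asymp\sqrt h\|u\|$.

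Suppose first that $\|A_{t-1}u\|\le c_1/2$. Let $J$ consist of the last $\lceil\log^2t/\|A_{t-1}u\|^2\rceil$ indices. Then $h|J|\lesssim\log^2t/\|u\|^2=o(1)$, and the three claims follow.

Suppose next that $\|A_{t-1}u\|>c_1/2$. If $\varphi<1$, then $\|A_{s_1}\|$ is negligible. If $\varphi=1$, Lemma \ref{lem:weights} gives $\|A_{s_1}\|\lesssim h^r\varphi_{s_1}^{1/2-r}\lesssim h^r\log^2t$. In both cases $\|A_{s_1}u\|=o(1)$. Let $j_0\ge s_1$ be the last index with $\|A_{j_0}u\|\le c_1/2$; then $\|A_{j_0}u\|\ge c_1/4$. Let $J\subset[s_1,t-1]$ be an interval of $\lceil\log^2t\rceil$ indices that contains $j_0$. Since $|J|\varphi_{s_1}=o(1)$, the claims follow again.
\end{proof}

A statistic has \emph{degree at most $n$} if it is a sum of functions, each depending on at most $n$ of $\zeta_s,\dots,\zeta_{t-1}$. For a statistic $Q$, let $Q^{(j)}$ be its value when $\zeta_j$ is replaced by an independent copy $\zeta_j'$, and put
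\[
D_jQ=(Q-Q^{(j)})\mathbf 1\{\zeta_j,\zeta_j'\in\mathcal G\}.
\]
With $X_j=u^\top A_j\theta_j$, let $\Psi_Q$ be the signed measure with Fourier transform
\begin{equation}\label{eq:PsiQ}
\hat\Psi_Q(u)=e^{-u^\top\Sigma_Lu/2}\Big\{1+\frac{\im^3}6\E(u^\top L)^3+\im\,\E\Big[u^\top Q\Big(1+\im u^\top L+\im^2\sum_{s\le j<k<t}X_jX_k\Big)\Big]\Big\}.
\end{equation}
Its density is $\phi_{\Sigma_L}$ times a cubic polynomial with coefficients $O(1+\|Q\|_2)$.

\begin{proposition}\label{prop:fourier}
Let $\eta\in[h^r,1]$ be a number and $c_2>0$ a constant. Let $W=L+Q+\cE$, where $Q$ has degree at most $2$. Suppose that for every $p\ge2$,
\[
\|Q\|_p\lesssim\sqrt\eta,\qquad\|\cE\|_p\lesssim\eta,\qquad\max_j\|D_jQ\|_p\lesssim\min\{\eta,h^{1/2+c_2}\}.
\]
Then $\dC(W,\Psi_Q)\lesssim h^{-\epsilon}\eta$ for every $\epsilon>0$. The constant depends on $(\eta,Q,\cE)$ only through the constants in the hypotheses.
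\end{proposition}

\begin{proof}
It suffices to prove the bound $h^{-(2d+7)\epsilon}\eta$ for $\epsilon<\min\{r/8,c_2\}$. Put $\bar\eta=h^{-\epsilon}\eta$. We may assume $\bar\eta\le1$, since $\Psi_Q$ has bounded total variation.

\smallskip\noindent$\bullet$ \textbf{Step 1: frequencies $\|u\|\le h^{-\epsilon}$.}
Write $\langle u\rangle=1+\|u\|$, $\psi_j=\E e^{\im X_j}$ and $\psi=\prod_j\psi_j$. By \eqref{eq:L} and the Cauchy--Schwarz inequality,
\[
\sum_j\E X_j^4\lesssim\langle u\rangle^4h^r=o(1),\qquad\sum_j\E|X_j|^3\lesssim\langle u\rangle^3h^{r/2}=o(1).
\]
Hence $\log\psi_j=-\frac12\E X_j^2+\frac{\im^3}6\E X_j^3+O(\E X_j^4)$, and
\begin{equation}\label{eq:psi}
\psi=e^{-u^\top\Sigma_Lu/2}\Big\{1+\frac{\im^3}6\E(u^\top L)^3+O(\langle u\rangle^6h^r)\Big\}.
\end{equation}
Next, $\E e^{\im u^\top(L+Q)}=\psi+\im\E[e^{\im u^\top L}u^\top Q]+O(\|u\|^2\eta)$. The variables $\chi_j=e^{\im X_j}/\psi_j-1$ are independent and centered, and $e^{\im u^\top L}=\psi\prod_j(1+\chi_j)$. A product of three or more distinct $\chi_j$ is orthogonal to $Q$. Therefore
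\[
\E[e^{\im u^\top L}u^\top Q]=\psi\,\E\Big[u^\top Q\Big(1+\sum_j\chi_j+\sum_{j<k}\chi_j\chi_k\Big)\Big].
\]
The difference $\chi_j-\im X_j$ is centered and has second moment $O(\E X_j^4)$. By orthogonality, replacing every $\chi_j$ by $\im X_j$ changes the inner parenthesis by $O(\langle u\rangle^3h^{r/2})$ in $L^2$. That parenthesis is itself $O(\langle u\rangle^2)$ in $L^2$. Using \eqref{eq:psi}, $\|Q\|_2\lesssim\sqrt\eta$ and $h^r\le\eta$, we conclude that
\begin{equation}\label{eq:low}
\big|\E e^{\im u^\top(L+Q)}-\hat\Psi_Q(u)\big|\lesssim\langle u\rangle^6\eta .
\end{equation}

\smallskip\noindent$\bullet$ \textbf{Step 2: frequencies $h^{-\epsilon}<\|u\|\le1/\bar\eta$.}
Take $J$ from Lemma \ref{lem:block}. For $j\in J$, generate $\zeta_j$ from three independent variables: a Bernoulli variable $I_j$ with mean $\Pm(\mathcal G)$, and draws $\zeta_j^+$ and $\zeta_j^-$ from the conditional laws on $\mathcal G$ and its complement. Set $\zeta_j=\zeta_j^+$ if $I_j=1$, and $\zeta_j=\zeta_j^-$ otherwise. Let $\E^+$ integrate over $(\zeta_j^+)_{j\in J}$ only, and put $Q_J=Q-\E^+Q$.

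Revealing the $\zeta_j^+$ one at a time writes $Q_J$ as a sum of martingale differences. By Jensen's inequality, the $j$-th one has $L^p$ norm at most $2\|D_jQ\|_p$. Burkholder's inequality \citep[Theorem 2.10]{HH80} bounds the $L^p$ norm of such a sum by a constant times the Euclidean norm of the individual $L^p$ norms. Hence
\[
\|u^\top Q_J\|_p\lesssim(\|u\|+h^{-1/2})\min\{\eta,h^{1/2+c_2}\}\log t\lesssim h^{\epsilon/2}.
\]
Fix an integer $n$, and let $\mathcal P=\sum_{l<n}(\im u^\top Q_J)^l/l!$. Then $\|\mathcal P\|_2\lesssim1$ and
\[
\big|\E e^{\im u^\top(L+Q)}\big|\le\E\Big|\E^+\Big[\mathcal P\prod_{j\in J}e^{\im X_j}\Big]\Big|+O(h^{n\epsilon/2}).
\]
Let $p_j=1-|\E[e^{\im X_j}\mid\zeta_j\in\mathcal G]|^2$. Under $\E^+$, the factors $e^{\im X_j}$ are independent. The $j$-th has variance $I_jp_j$, and its mean has squared modulus $1-I_jp_j$. Write each factor as its mean plus a centered part, and expand the product into orthogonal terms. Since $\mathcal P$ has degree at most $2n$ in the $\zeta_j^+$, only terms with at most $2n$ centered factors contribute. Their total squared norm under $\E^+$ is
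\[
\sum_{J'\subset J,\ |J'|\le2n}\ \prod_{j\in J'}I_jp_j\prod_{j\in J\setminus J'}(1-I_jp_j)\le4^n\prod_{j\in J}(1-I_jp_j/2),
\]
where we used $\mathbf 1\{|J'|\le2n\}\le4^n2^{-|J'|}$. The right side has expectation at most $4^n\exp(-\sum_{j\in J}p_j/4)$. This is negligible by \eqref{eq:nondeg} and Lemma \ref{lem:block}. Apply the Cauchy--Schwarz inequality and recall that $n$ is arbitrary. It follows that $\E e^{\im u^\top(L+Q)}$ is negligible, uniformly in this range of $u$.

\smallskip\noindent$\bullet$ \textbf{Step 3: smoothing.}
Let $Y$ be an independent random vector with all moments, whose characteristic function vanishes outside the unit ball. For instance, its density can be proportional to the squared modulus of the Fourier transform of a smooth function supported in the ball of radius $1/2$. Put $W'=L+Q+\bar\eta Y$.

The characteristic function of $\bar\eta Y$ is $1+O(\bar\eta\|u\|)$, and it vanishes for $\|u\|>1/\bar\eta$. The integral of $|\hat\Psi_Q|$ over $\|u\|>h^{-\epsilon}$ is negligible. By \eqref{eq:low}, Step 2 and Fourier inversion, the densities of $W'$ and $\Psi_Q$ differ uniformly by $O(h^{-(d+6)\epsilon}\bar\eta)$. All moments of $W'$ are bounded, so both measures have negligible variation outside the ball of radius $h^{-\epsilon}$. Their total variation distance is therefore $O(h^{-(2d+7)\epsilon}\eta)$.

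Finally, $\|W-W'\|\le h^{-2\epsilon}\eta$ outside an event of negligible probability. When this inequality holds and exactly one of $W,W'$ lies in a convex set $\mathcal A$, the point $W'$ is within $h^{-2\epsilon}\eta$ of $\partial\mathcal A$. The standard Gaussian measure of the $\delta$-neighborhood of $\partial\mathcal A$ is at most $C_d\delta$, uniformly over convex sets \citep[Corollary 3.2]{BR76}. The density of $\Psi_Q$ is dominated by a multiple of a fixed isotropic Gaussian density, so $|\Psi_Q|$ obeys a bound of the same form. This proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $r$ can be taken arbitrarily close to $\rho$, it suffices to prove the bound $O(h^{r-\epsilon})$ for the modified process. We apply Proposition \ref{prop:fourier} conditionally on $\cF_{s-1}$, with $\eta$ as in \eqref{eq:eta}. Note that $h^{-1/2}\|\Pi_{t,s}\Delta_s\|\lesssim\Lambda h^r$.

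\medskip\noindent$\bullet$ \textbf{Case 1: $\rho\le1/2$.}
By \eqref{eq:first}, $\|W_t-L\|_p\lesssim\eta$. Take $Q=0$. On $\{\eta\le1\}$, the conditional convex distance to $\Psi_0$ is $O(h^{-\epsilon}\eta)$. On $\{\eta>1\}$, this bound is trivial. By \eqref{eq:eta}, $\dC(W_t,\Psi_0)\lesssim h^{r-\epsilon}$. By \eqref{eq:A} and the bound on $\E G_j^3$, we have $\sum_{j\ge s}\E\|A_j\theta_j\|^3\lesssim h^r$. With \eqref{eq:L}, this shows that $\Psi_0$ is within $O(h^r)$ of $\cN(0,\Sigma_t)$ in total variation.

\medskip\noindent$\bullet$ \textbf{Case 2: $\rho>1/2$.}
Now $1/2<r<1$ and $q>3$. Define
\[
Q=\sum_{i=s}^{t-1}A_i\{\sM_iy_i+\sN(y_i,y_i)\},\qquad\cE=W_t-L-Q .
\]
The statistic $Q$ has degree at most $2$.

\smallskip\noindent$\bullet\bullet$ \textbf{Sizes of $Q$ and $\cE$.}
Lemmas \ref{lem:sums} and \ref{lem:cond} give $\|Q\|_p\lesssim\Lambda^2\sqrt h$. By \eqref{eq:unroll},
\[
\cE=h^{-1/2}\Pi_{t,s}\Delta_s+\sum_{i=s}^{t-1}A_i\{\sM_i(e_i-y_i)+\sn_i\}+\sum_{i=s}^{t-1}A_i\{\sN(e_i,e_i)-\sN(y_i,y_i)+\sd_i\}.
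\]
In the first sum, the terms in braces are martingale differences of size $O(G_iY_i)$, where $Y_i=\|e_i-y_i\|+\|e_i\|\delta_i$ and $\|Y_i\|_p\lesssim\Lambda^2\varphi_i^r$. In the second sum, they are $O(\Lambda^3\varphi_i^{r+1/2})$ in $L^p$. Lemma \ref{lem:sums} gives $\|\cE\|_p\lesssim\Lambda^3h^r\le\eta$.

\smallskip\noindent$\bullet\bullet$ \textbf{Influence of one sample.}
Let primes denote values after $\zeta_j$ is replaced by $\zeta_j'$. Then
\[
Q-Q^{(j)}=A_j(\sM_j-\sM_j')y_j+\sum_{i>j}A_i\big\{\sM_i(y_i-y_i')+\sN(y_i-y_i',y_i)+\sN(y_i',y_i-y_i')\big\}.
\]
On $\{\zeta_j,\zeta_j'\in\mathcal G\}$, the map $\sM_j-\sM_j'$ is bounded, and $\|y_i-y_i'\|\lesssim\varphi_i$ by \eqref{eq:yij}. Once $\zeta_j'$ is added to the filtration at time $j$, this event is known before every $i>j$. Use Lemma \ref{lem:weights} for the first term, Lemma \ref{lem:sums}(b) with $a=\bar r$ for the $\sM_i$ terms, and Lemma \ref{lem:sums}(a) with $a=\bar r+1/2$ for the $\sN$ terms. This yields $\|D_jQ\|_p\lesssim\Lambda h^{\bar r}$.

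\smallskip\noindent$\bullet\bullet$ \textbf{Conditional expansion.}
Since $4r\le2+2r$, we have $(\Lambda^4h)^r\le\eta$. On $\{\eta\le1\}$, this gives $\Lambda^4h\le\eta$, and so $\|Q\|_p\lesssim\sqrt\eta$. On the same event, $\Lambda h^{\bar r}\lesssim\min\{\eta,h^{\min\{r,3/4\}}\}$. Indeed, $\Lambda\le h^{-1/4}$ and $\bar r=1$ if $\varphi<1$, while $\Lambda$ is constant if $\varphi=1$. Thus Proposition \ref{prop:fourier} bounds the conditional distance to $\Psi_Q$ by $O(h^{-\epsilon}\eta)$.

On $\{\eta>1\}$, the distance is $O(1+\|Q\|_2)$. This is $O(\eta)$, because $r>1/2$ implies $(\Lambda^4h)^{1/2}\le1+(\Lambda^4h)^r$. Averaging over $\cF_{s-1}$ and using \eqref{eq:eta},
\begin{equation}\label{eq:avg}
\dC(W_t,\E\Psi_Q)\lesssim h^{r-\epsilon}.
\end{equation}

\smallskip\noindent$\bullet\bullet$ \textbf{Identifying the coefficients.}
The matrix $\Sigma_L$ is deterministic. So $\E\Psi_Q$ has the Fourier transform \eqref{eq:PsiQ}, with unconditional expectations. We compute these for $\|u\|\le1$, using that $\sM_j$, $y_{ij}$ and $X_j$ are centered functions of the independent variables $\zeta_j$. First, $\E Q=\sum_{i\ge s}A_i\E\sN(y_i,y_i)$. Second, by \eqref{eq:A} and \eqref{eq:yij},
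\begin{equation}\label{eq:even}
\|\E[QL^\top]\|=\Big\|\sum_{i\ge s}A_i\sum_{s\le j<i}\E\big[\sN(y_{ij},y_{ij})(A_j\theta_j)^\top\big]\Big\|\lesssim\sqrt h\sum_i\|A_i\|\varphi_i\lesssim h .
\end{equation}
Third, put $c_{ij}=\E[y_{ij}X_j]$ and $\bar c_i=\sum_{s\le j<i}c_{ij}$. Then
\[
\E\Big[u^\top Q\sum_{j<k}X_jX_k\Big]=\sum_{i\ge s}u^\top A_i\Big\{\E[X_i\sM_i\bar c_i]+\sN(\bar c_i,\bar c_i)-\sum_{s\le j<i}\sN(c_{ij},c_{ij})\Big\}.
\]
Since $\|c_{ij}\|\lesssim\sqrt h\,\sigma_{ij}$, the last inner sum contributes $O(h\sum_i\|A_i\|\varphi_i)=O(h^{3/2})$.

Up to $O(h)$, the linear and cubic coefficients are therefore those in \eqref{eq:m} and \eqref{eq:kappa}, with two differences when $\varphi<1$. Terms containing a factor $A_j$ with $j<s$ are missing, and these are negligible. Also, the variables in the window are truncated. This changes the joint second moments of $(\theta_j,H_j^\star,\sM_j)$ by $O(h^{q/2-1})$ and the third moments of $\theta_j$ by $O(h^{(q-3)/2})$. By \eqref{eq:A} and \eqref{eq:ci}, the weights of these moments sum absolutely to $O(\sqrt h)$. So the total change is $O(h^{q/2-1})=O(h^r)$.

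Together with \eqref{eq:L}, this shows that $\E\Psi_Q$ and $\Psi_t$ differ by $O(h^r)$ in their covariances and polynomial coefficients, and hence in total variation. The theorem follows from \eqref{eq:avg}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:rate}}

Choose $\epsilon<\rho-1/2$. For $\varphi=1$, combine Theorem \ref{thm:main} with Lemma \ref{lem:coef}(a), where $a=1$ is now allowed. For $\varphi<1$, Theorem \ref{thm:main} and Lemma \ref{lem:coef}(b),(c) give, uniformly over convex sets,
\[
\Pm(W_t\in\mathcal A)-\int_{\mathcal A}\phi_{\Sigma^\star}=\varsigma_t\int_{\mathcal A}\psi_{\rm e}+\sqrt h\int_{\mathcal A}\psi_{\rm o}+o(\varsigma_t+\sqrt h).
\]
Here $\psi_{\rm e}$ is the derivative of $\phi_\Sigma$ at $\Sigma^\star$ in the direction $\mathcal L^{-1}\Sigma^\star\succ0$, and it is even. The function $\psi_{\rm o}=-(m^{\star\top}\nabla+\kappa^\star(\nabla)/6)\phi_{\Sigma^\star}$ is odd. The upper bound follows.

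On the slab $\{x:|x_1|\le1\}$, the first integral is strictly negative and the second is zero. If $(m^\star,\kappa^\star)\ne0$, there is a ball $\mathcal A$ with $\int_{\mathcal A}\psi_{\rm o}\ne0$. Subtracting the identities for $\mathcal A$ and $-\mathcal A$ cancels the even term. So the distance is at least $c\max\{\varsigma_t,\sqrt h\}-o(\varsigma_t+\sqrt h)$ for some $c>0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:student}}

Here $\rho=1$, and $r\in(1/2,1)$ is arbitrary. If $\varphi<1$, we truncate at $h^{-1/4}$ in place of $h^{-1/2}$. Since $q\ge8$, the trajectory changes with probability $O(h\log^2t)$. First, second and third moments change by $O(h^{7/4})$, $O(h^{3/2})$ and $O(h^{5/4})$, respectively. So all earlier estimates remain valid. In addition, \eqref{eq:env} and Lemma \ref{lem:sums}(b) now hold with $G_i^2$ in place of $G_i$. We work on $\{\eta\le1\}$ unless stated otherwise. On this event, $\Lambda^4h\le\eta$ and $\|e_i\|_p\lesssim1$.

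\medskip\noindent$\bullet$ \textbf{Step 1: size of $V_i$.}
Let $v_i=\tr V_i$ and $\varkappa_i=1+\|\Delta_i\|^2$. By \eqref{eq:V} and Lemma \ref{lem:solver},
\[
\E[v_{i+1}-v_i\mid\cF_{i-1}]\le-\varphi_iv_i+C\varphi_i^2(v_i+\varkappa_i),\qquad|v_{i+1}-v_i|\lesssim\varphi_iv_i+\varphi_i^2G_i^2\varkappa_i .
\]
Suppose $\varphi<1$. The first inequality, Theorem \ref{thm:moments} and \eqref{eq:chung} give $\E v_s\lesssim h$. The recursion \eqref{eq:V} is affine in $V$. So $V_s$ contributes to $V_t$ a positive semidefinite matrix $V^{\rm old}$, which evolves by \eqref{eq:V} without its last term. By the same drift bound, $\E\tr V^{\rm old}$ is negligible. If $\varphi=1$, put $V^{\rm old}=0$.

From now on, $V_i$ denotes the recursion restarted from $V_s=0$, so that the actual estimator is $V_t+V^{\rm old}$. Let $p\ge2$ be an integer and $\vartheta\in(0,1)$. Taylor's formula and Young's inequality give, for large $i$,
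\[
\E[v_{i+1}^p\mid\cF_{i-1}]\le(1-\vartheta p\varphi_i)v_i^p+C\varphi_i^{p+1}\varkappa_i^p .
\]
If $\varphi=1$, then $C_\varphi\ge3/(2\lambda)>1$, and we choose $\vartheta>1/C_\varphi$. Iterating as in \eqref{eq:chung} gives $\|V_i\|_p\lesssim\varphi_i$ for every $\varphi$.

\medskip\noindent$\bullet$ \textbf{Step 2: linearization of $V_t$.}
Let $\Gamma=\E[\theta_s\theta_s^\top]$ and $\bar V_k=\sum_{i=s}^{k-1}\varphi_i^2\Pi_{k,i+1}\Gamma\Pi_{k,i+1}$. Then $\|\bar V_k\|\lesssim\varphi_k$ and $\bar V_t=h\Sigma_L$. Put $\cD_k=(V_k-\bar V_k)/\varphi_k$, so that $\|\cD_k\|_p\lesssim1$. Subtracting the two recursions gives
\begin{gather*}
\cD_k=\sum_{i=s}^{k-1}\varphi_i\Pi_{k,i+1}\,\mathsf F_i\,\frac{\varphi_i\Pi_{k,i+1}}{\varphi_k},\\
\mathsf F_i=z_iz_i^\top-\Gamma-2\Sym\big\{(\tilde R_i-R)(\bar V_i/\varphi_i+\cD_i)\big\}+O(\|V_i\|).
\end{gather*}
The factor to the right of $\mathsf F_i$ is deterministic, and it is bounded by Lemma \ref{lem:weights}. So Lemma \ref{lem:sums} applies to this sum. Define
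\[
\mathsf F_i^\star=\theta_i\theta_i^\top-\Gamma-2\Sym\big\{(\tilde R(B^\star,\bS_i)-R)\bar V_i/\varphi_i\big\}.
\]
This is a centered function of $\zeta_i$ of size $O(G_i^2)$. By \eqref{eq:z} with $\iota=1$,
\[
z_iz_i^\top=\theta_i\theta_i^\top+2\Sym\{\theta_i(\sM_ie_i-R\Delta_i)^\top\}+O\big(G_i^2(\|e_i\|^2+\varphi_i)\big).
\]
By Lemma \ref{lem:solver}, $\tilde R_i-\tilde R(B^\star,\bS_i)$ is linear in $e_i$ up to $O(\|e_i\|^2)$. Also, $\tilde R_i-R$ is bounded and has conditional mean $O(\|e_i\|)$. Separating conditional means, we obtain
\[
\mathsf F_i=\mathsf F_i^\star+\mathsf L_ie_i+\sn_i''+\sd_i'',
\]
where the $\mathsf L_i$ are uniformly bounded deterministic linear maps, the $\sn_i''$ are martingale differences, and
\[
\|\sn_i''\|\lesssim G_i^2(\|e_i\|+\|e_i\|^2+\varphi_i+\|\cD_i\|),\qquad\|\sd_i''\|\lesssim\|e_i\|^2+\varphi_i+\|V_i\|+\|e_i\|\|\cD_i\| .
\]
Starting from $\|\cD_i\|_p\lesssim1$, Lemma \ref{lem:sums} gives $\|\cD_k\|_p\lesssim\Lambda\sqrt{\varphi_k}$. With \eqref{eq:eta} and \eqref{eq:L}, this proves the first claim of the theorem. Insert the improved bound and apply Lemmas \ref{lem:sums} and \ref{lem:cond} again. We get
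\[
\|\cD_t-\cD^\star\|_p\lesssim\Lambda^2h^r,\qquad\text{where}\quad\cD^\star=\frac1h\sum_{i=s}^{t-1}\varphi_i^2\Pi_{t,i+1}(\mathsf F_i^\star+\mathsf L_iy_i)\Pi_{t,i+1}.
\]
For every value of $\eta$, we have $\|\cD^\star\|_p\lesssim\Lambda\sqrt h$. By \eqref{eq:yij} and Lemma \ref{lem:weights}, $\cD^\star=\sum_{j<t}\cD_j^\star$, where $\cD_j^\star$ is a centered function of $\zeta_j$ with $\|\cD_j^\star\|\lesssim hG_j^2$.

\medskip\noindent$\bullet$ \textbf{Step 3: expansion of $T_t$.}
The map $\Phi(\Sigma)=(\Xi\Sigma\Xi^\top)^{-1/2}\Xi$ is smooth near $\Sigma^\star$. Let $\Phi_0$ and $\dot\Phi$ be its value and derivative at $\Sigma_L$. Since $\Phi_0\Sigma_L\Phi_0^\top=I$, the matrix $\Phi_0^+=\Sigma_L\Phi_0^\top$ is a bounded right inverse of $\Phi_0$.

Let $\mathcal O=\{\eta\le1,\ \|\cD_t\|\le h^{1/8},\ \|V^{\rm old}\|\le h^2\}$. We have $\|\cD_t\|_p\lesssim h^{1/4}$ on $\{\eta\le1\}$. Hence Markov's inequality and \eqref{eq:eta} give $\Pm(\mathcal O^c)\lesssim h^r$. On $\mathcal O$, the estimator is nonsingular and $T_t=\Phi(\Sigma_L+\cD_t+V^{\rm old}/h)W_t$. Taylor's formula gives, on $\mathcal O$,
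\[
T_t=\Phi_0(L+Q+Q_1+\cE_1),\qquad Q_1=\Phi_0^+\dot\Phi[\cD^\star]L,
\]
with
\[
\|\cE_1\|\lesssim\|\cE\|+\|\cD^\star\|\|W_t-L\|+(\|\cD_t-\cD^\star\|+\|\cD_t\|^2+h)\|W_t\| .
\]
Put $\cE_1=0$ off $\mathcal O$. Then $\|\cE_1\|_p\lesssim\eta$.

The statistic $Q_1$ has degree at most $2$, and $\|Q_1\|_p\lesssim\Lambda\sqrt h$. Replacing $\zeta_j$ within $\mathcal G$ changes $\cD^\star$ by $O(h)$ and $L$ by $O(\sqrt h)$. Hence $\|D_jQ_1\|_p\lesssim\Lambda h$. So $Q+Q_1$ satisfies all the bounds used for $Q$ in deriving \eqref{eq:avg}. Preimages of convex sets under $\Phi_0$ are convex, and therefore
\[
\sup_{\mathcal A\ \mathrm{convex}}\big|\Pm(T_t\in\mathcal A)-\E\Psi_{Q+Q_1}(\{x:\Phi_0x\in\mathcal A\})\big|\lesssim h^{r-\epsilon}.
\]

\medskip\noindent$\bullet$ \textbf{Step 4: parity.}
Consider the terms of \eqref{eq:PsiQ} by their degree in $u$. The term of degree zero gives $\cN(0,\Sigma_L)$, which $\Phi_0$ maps to $\cN(0,I)$. The term of degree two has coefficient $\E[(Q+Q_1)L^\top]$. This is $O(h)$ by \eqref{eq:even} and
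\[
\|\E[Q_1L^\top]\|=\Big\|\sum_{j\ge s}\E\big[\Phi_0^+\dot\Phi[\cD_j^\star]A_j\theta_j(A_j\theta_j)^\top\big]\Big\|\lesssim h\sum_j\|A_j\|^2\,\E G_j^4\lesssim h .
\]
The terms of degrees one and three give an odd density with total variation $O(\sqrt h\,\E\Lambda^2)=O(\sqrt h)$. This proves the bound over all convex sets. If $\mathcal A=-\mathcal A$, the preimage is symmetric, and the odd density integrates to zero on it. Taking $r$ close to $1$ gives the bound over symmetric sets. The interval statement is the case $\Xi=w^\top$. \hfill$\square$

\section{Proof of Proposition \ref{prop:sharp}}

The solver is exact and $B_t=1$, so $W_t=h^{-1/2}\Pi_{t,0}x_0+\sum_{i<t}A_i\xi_i$. Since $\cT=0$, $b_i=0$, $P_i^\star H_i^\star=R=1$ and $\xi$ is symmetric, we have $m_t=0$ and $\kappa_t=0$. For a small constant $c>0$, the last $\lfloor c/h\rfloor$ weights $A_i$ are of order $\sqrt h$.

\medskip\noindent$\bullet$ \textbf{Proof of (a).}
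We have $\max_i|A_i|\to0$, and $\log\cos a\le-a^2/2-a^4/12$ for $|a|<\pi/2$. Hence
\[
e^{-\Sigma_t/2}-\E\cos W_t\gtrsim\sum_iA_i^4\gtrsim h .
\]
The left side is at most the $L^1$ distance between the distribution functions of $W_t$ and $\cN(0,\Sigma_t)$. By Hoeffding's inequality, this distance is $O(\sqrt{\log t}\;\dC(W_t,\Psi_t)+t^{-2})$.

\medskip\noindent$\bullet$ \textbf{Proof of (b).}
L\'evy's inequality for independent symmetric variables gives
\[
\Pm(|W_t|>\log t)\ge\tfrac12\Pm\big(\max_i|A_i\xi_i|>\log t\big)\gtrsim h^{-1}(\sqrt h/\log t)^{q'}.
\]
The corresponding Gaussian tail is negligible.

\medskip\noindent$\bullet$ \textbf{Proof of (c).}
If $C_\varphi\ne1$, take $\xi\sim\cN(0,1)$ and $x_0=1$. Then $W_t$ is Gaussian with variance $\Sigma_t$, and its mean has absolute value $h^{-1/2}\prod_{i=1}^t|1-C_\varphi/i|\asymp t^{1/2-C_\varphi}$. If $C_\varphi=1$, take $\xi=\pm1$. Then $x_t$ is the sample mean, which has an atom of mass at least a constant times $t^{-1/2}$. A single point is a convex set of $\Psi_t$-measure zero. \hfill$\square$

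\end{document}
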